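# Partition-based distributed extended Kalman filter with covariance transport: an exact criterion for stability on all flowsheets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study partition-based state estimation for discrete-time nonlinear processes that are assembled from a finite catalogue of unit types and coupled by known material flows. In the proposed extended Kalman filter, each unit keeps only its own covariance matrix, and these matrices are mixed in the same proportions as the material. Stability over all flowsheets is decided by one number $\varrho$: the best factor, over all norms on the state space of one unit, by which the units contract the directions that their sensors do not see.

For stirred units and $\varrho<1$, the filter is locally exponentially input-to-state stable on every flowsheet. The constants do not depend on the number of units, the topology, or the strength of the recycles. Conversely, every $\lambda\in(0,\varrho)$ is an unobservable eigenvalue of some flowsheet held at a steady state by suitable inputs. Thus, for stirred units, the filter can be tuned to approach the best rate that centralized estimators can guarantee over all flowsheets. For units with separators, the same threshold holds at steady states with local gains designed offline, and a recursive filter is given when the $\ell^1$ norm is contracted.

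**Keywords:** Distributed state estimation, partition-based framework, extended Kalman filter, recycle, detectability

## Introduction

Chemical and wastewater treatment plants are built from a few kinds of vessels joined by streams, and they often operate with large recycles. Their monitoring and control require estimates of compositions that are not measured. A partition-based estimator assigns one small filter to each vessel, so that the work per vessel does not grow with the plant. The difficulty is that the streams carry estimation errors as well as material.

Li, Law and Yin [1] proposed a partition-based distributed extended Kalman filter (DEKF) in which each subsystem propagates one covariance block. Their input-to-state stability theorem rests on two assumptions about matrices generated during the run: the blocks remain bounded, and the interaction terms of the error dynamics satisfy a weak-coupling inequality. To meet the second assumption, they suggest decomposing the process so that interactions are small. This is not possible vessel by vessel when the vessels exchange most of their contents within a sampling period.

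Related guarantees have similar restrictions. Farina and Carli [2] analyzed a linear partition-based Kalman filter through matrix inequalities and small-gain conditions, and noted that detectability does not guarantee bounded covariances for it. Gatke et al. [3] derived detectability of nonlinear networks from a small-gain condition. Cheng et al. [4] proved time-uniform accuracy of a block-localized ensemble Kalman filter under weak interactions between blocks. For the dual linear control problem, Shin et al. [5] avoided weak coupling by enlarging the communication radius, on graphs of subexponential growth.

In this paper, we ask which units can be estimated by local filters *however they are piped together*. For a model in which the contents of the units react and are then mixed, we obtain three results.

1. A DEKF that transports its covariance blocks with the flows is locally stable whenever those blocks are bounded. For stirred units, boundedness follows from a condition $\varrho<1$ on single units. The resulting error bound holds at every unit, with the same constants on all flowsheets (Theorem 1).
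2. The condition is exact. If $\varrho\ge1$, even centralized estimators have no convergence rate common to all flowsheets. If $\varrho>1$, some flowsheet has no exponentially stable estimator in the sense of Definition 1 (Theorem 2).
3. With separators, the same threshold holds at steady states for constant local gains. A recursive version works along trajectories under an $\ell^1$ condition (Theorem 3).

Exactness refers to the family of all flowsheets, with unrestricted known inputs. For one prescribed plant, the condition is sufficient but need not be necessary.

Several ingredients have precedents. The closest recursion is that of [2], which inflates each block by its number of successors and essentially agrees with ours for linear units and even flow splits. Bounds of this convex type go back to Schweppe [6]. Similar coupled Riccati equations occur for Markov jump systems [7], and the advection of error variances is known in data assimilation [8]. Contraction along unmeasured directions was studied for Riemannian metrics in [9], and non-Euclidean contraction under diffusion in [10]. For stirred units without sensors, $\varrho$ is the joint spectral radius [11], and Theorem 2 is an analogue of the Berger–Wang formula [12]. To our knowledge, the new points are the converse theorem with sensors and the fact that local quadratic covariances reach a threshold defined by arbitrary norms.

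## Preliminaries

### Notation

The Euclidean norm and its induced matrix norm are denoted by $|\cdot|$, and $|e|_W^2=e^{\mathrm T}We$. For $e=\mathrm{col}\{e^1,\dots,e^n\}$, we put $|e|_\infty=\max_i|e^i|$. The symbol $\|\cdot\|$ denotes a general norm on $\mathbb R^m$, with dual norm $\|\cdot\|_*$, and $\|\cdot\|_1$ is the sum of absolute values. The $a$th coordinate vector is $\mathbf e_a$, and $Dg$ is the Jacobian of $g$. Symmetric matrices are ordered by semidefiniteness. For $P>0$ and $t\ge0$,

$$|e|^2_{P^{-1}}\le t\iff ee^{\mathrm T}\le tP. \tag{1}$$

### System description

A *catalogue* is a finite set of unit types. The state $x\in\mathbb R^m$ of a unit lists quantities that mix linearly, such as concentrations and, at constant heat capacity, temperature. Type $\theta$ has:

- an operating region $\mathcal X_\theta\subset\mathbb R^m$;
- a measurement map $h_\theta$, which may be zero;
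- finitely many outlets $o$, with maps $g_{\theta o}:\mathbb R^m\to\mathbb R^m$ and shares $s_{\theta o}>0$ satisfying $\sum_o s_{\theta o}\le1$.

After one sampling period, the share $s_{\theta o}$ of the contents is available at outlet $o$, in the state $g_{\theta o}(x)$. It may be divided among any units, including the one it came from. A type is *stirred* if it has one outlet, with share 1. Several outlets describe a separator.

**Assumption 1.** The regions are compact, and the maps $g_{\theta o}$ and $h_\theta$ are continuously differentiable on $\mathbb R^m$.

This assumption is in force throughout. A *flowsheet* consists of any number $n$ of units, each with a type and a volume $V_i>0$, together with known inputs $u^i_k\in\mathbb R^m$ and known flow fractions $p_{ijo,k}\ge0$. Indexing the data of a type by its unit, the dynamics are

$$x^i_{k+1}=\sum_{j,o}p_{ijo,k}\,g_{jo}(x^j_k)+u^i_k+w^i_k,\qquad y^i_k=h_i(x^i_k)+v^i_k, \tag{2}$$

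where $w$ and $v$ are unknown. No unit receives more than its volume, and no outlet delivers more than its share:

$$\sum_{j,o}p_{ijo,k}\le1, \tag{3a}$$

$$\sum_iV_i\,p_{ijo,k}\le s_{jo}V_j. \tag{3b}$$

Model (2) is the split-step form of the usual material and energy balances. Fresh feed and heating enter through $u$. The flows may vary arbitrarily in time, and a unit may replace its entire contents at each step.

A *steady state* of a flowsheet with constant flows and inputs is a noise-free equilibrium $x^*$ of (2) with $x^{*i}\in\mathcal X_i$ for all $i$.

### Problem formulation

An *estimator* is any deterministic rule that maps an initial guess $\hat x_{0|-1}$ and $y_0,\dots,y_k$ to an estimate $\hat x_{k|k}$. It may be centralized and may use the whole flowsheet. Put $e_{k|t}=x_k-\hat x_{k|t}$ and $d_k=\max_{t\le k}\max\{|w_t|_\infty,|v_t|_\infty\}$.

**Definition 1.** An estimator is *stable* on a flowsheet, with rate $\alpha\in(0,1)$ and constants $M,\delta>0$, if

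$$|e_{k|k}|_\infty\le M\big(\alpha^k|e_{0|-1}|_\infty+d_k\big) \tag{4}$$

whenever $|e_{0|-1}|_\infty\le\delta$, $d_k\le\delta$, and $\mathrm{dist}(x^i_t,\mathcal X_i)\le\delta$ for all $i$ and $t\le k$. It is *stable at a steady state* $x^*$ if this holds with each $\mathcal X_i$ replaced by $\{x^{*i}\}$.

This is local exponential input-to-state stability, with errors and noise measured per unit. We seek a filter that is stable on all flowsheets with the same $\alpha,M,\delta$.

**Definition 2.** A norm on $\mathbb R^m$ has *factor* $\lambda\ge0$ if

$$\sum_o s_{\theta o}\|Dg_{\theta o}(x)e\|\le\lambda\|e\|\quad\text{for all }\theta,\ x\in\mathcal X_\theta,\ e\in\ker Dh_\theta(x). \tag{5}$$

The *index* $\varrho$ of the catalogue is the infimum of the factors of all norms.

The index involves no network. Condition (5) places no restriction on directions that the sensors see, so the units may be strongly unstable.

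## Proposed distributed extended Kalman filter

The local filter of unit $i$ is as follows.

*Update:*
$$\hat x^i_{k|k}=\hat x^i_{k|k-1}+L_{i,k}\big(y^i_k-h_i(\hat x^i_{k|k-1})\big). \tag{6a}$$

*Prediction:*
$$\hat x^i_{k+1|k}=\sum_{j,o}p_{ijo,k}\,g_{jo}(\hat x^j_{k|k})+u^i_k. \tag{6b}$$

*Linearization:*
$$C_{i,k}=Dh_i(\hat x^i_{k|k-1}),\qquad A_{io,k}=Dg_{io}(\hat x^i_{k|k}).$$

*Local covariance and gain:*
$$P_{i,k|k}=\big(P_{i,k|k-1}^{-1}+C_{i,k}^{\mathrm T}R_i^{-1}C_{i,k}\big)^{-1},\qquad L_{i,k}=P_{i,k|k}C_{i,k}^{\mathrm T}R_i^{-1}. \tag{7a}$$

*Covariance transport:*
$$S_{io,k}=A_{io,k}P_{i,k|k}A_{io,k}^{\mathrm T}, \tag{7b}$$
$$P_{i,k+1|k}=\eta^{-2}\sum_{j,o}p_{ijo,k}S_{jo,k}+Q_i. \tag{7c}$$

The symmetric matrices $Q_i$, $R_i$ and $P_{i,0|-1}$ may be chosen freely between fixed bounds $\underline qI$ and $\bar qI$, where $\underline q>0$. The discount $\eta\in(0,1]$ has default value 1. We call $(\underline q,\bar q,\eta)$ the *tuning*.

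The flow fractions enter (7c) to the first power. The covariance is therefore mixed like an additional dissolved species.

**Algorithm 1.** At each instant $k$, estimator $i$ performs three steps.

1. Read $y^i_k$ and evaluate (7a) and (6a).
2. Send $g_{io}(\hat x^i_{k|k})$ and $S_{io,k}$ to the units fed by outlet $o$.
3. Combine the received messages by (6b) and (7c).

There is one exchange per sample, and it runs downstream only.

We shall use the standard Joseph identity. With the indices of $L$, $C$ and $R$ omitted, it gives

$$P_{i,k|k-1}\ge P_{i,k|k}=(I-LC)P_{i,k|k-1}(I-LC)^{\mathrm T}+LRL^{\mathrm T}. \tag{8}$$

In particular, $P_{i,k|k-1}\le\bar pI$ implies $|L_{i,k}|\le(\bar p/\underline q)^{1/2}$.

## Error dynamics for the proposed DEKF

This section applies to (6) with arbitrary gains. Define the remainders

$$\varphi^j_k=h_j(x^j_k)-h_j(\hat x^j_{k|k-1})-C_{j,k}e^j_{k|k-1},\qquad \phi^{jo}_k=g_{jo}(x^j_k)-g_{jo}(\hat x^j_{k|k})-A_{jo,k}e^j_{k|k}.$$

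**Proposition 1.** The prediction error satisfies $e_{k+1|k}=F_ke_{k|k-1}+r_k$, where

$$(F_ke)^i=\sum_{j,o}p_{ijo,k}A_{jo,k}(I-L_{j,k}C_{j,k})e^j,$$

$$r^i_k=w^i_k+\sum_{j,o}p_{ijo,k}\big(\phi^{jo}_k-A_{jo,k}L_{j,k}(\varphi^j_k+v^j_k)\big).$$

*Proof.* By (6a), $e^j_{k|k}=(I-L_{j,k}C_{j,k})e^j_{k|k-1}-L_{j,k}(\varphi^j_k+v^j_k)$. By (2) and (6b), $e^i_{k+1|k}=w^i_k+\sum_{j,o}p_{ijo,k}(A_{jo,k}e^j_{k|k}+\phi^{jo}_k)$. Substitute the first identity into the second. $\square$

A run is *$\varepsilon$-close before time $k$* if, for every $i$ and $t<k$, the estimates $\hat x^i_{t|t-1}$ and $\hat x^i_{t|t}$ lie within $\varepsilon$ of a common point of $\mathcal X_i$. The next result is the usual perturbation argument for extended Kalman filters [13], carried out in the maximum norm.

**Proposition 2.** Let $\varepsilon,\bar l>0$, $0<a\le b$ and $0\le\alpha_0<\alpha<1$. Consider a run for which there are norms $N_0,N_1,\dots$ on $\mathbb R^{nm}$ with the following property.

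> **(H)** If the run is $\varepsilon$-close before time $k$, then $|L_{i,k}|\le\bar l$ for all $i$, and $a|e|_\infty\le N_k(e)\le b|e|_\infty$ for all $e$. If also $k\ge1$, then $N_k(F_{k-1}e)\le\alpha_0N_{k-1}(e)$ for all $e$.

Then (4) holds under the conditions of Definition 1, with $M$ and $\delta$ depending only on the catalogue and on $\varepsilon,\bar l,a,b,\alpha_0,\alpha$.

*Proof.* Let $c$ bound all Jacobians on the closed $\varepsilon$-neighborhoods of the regions, and let $\omega$ be a common nondecreasing modulus of continuity for them. Put

$$c_1=1+\bar l+c\bar l,\qquad M_1=\frac{2c_1b}{a(1-\alpha)},\qquad \zeta=c_1(2M_1+1)\delta.$$

Choose $\delta$ so small that $\delta+\zeta\le\varepsilon$ and $2c_1\omega(\zeta)b/a\le\alpha-\alpha_0$. In particular, $\omega(\zeta)\le1$.

Suppose the conditions of Definition 1 hold at time $T$, and put $d=d_T$. We show by induction on $k\le T$ that the run is $\varepsilon$-close before time $k$ and that

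$$N_k(e_{k|k-1})\le b\alpha^k|e_{0|-1}|_\infty+\frac{2c_1b}{1-\alpha}d. \tag{9}$$

This is clear for $k=0$. If it holds at $k$, then

$$|e_{k|k-1}|_\infty\le M_1(\alpha^k|e_{0|-1}|_\infty+d)\le2M_1\delta.$$

Hence $x^i_k$ and $\hat x^i_{k|k-1}$ lie in the $\varepsilon$-ball about a point of $\mathcal X_i$ nearest to $x^i_k$. By (6a) and the mean value inequality,

$$|e_{k|k}|_\infty\le c_1(|e_{k|k-1}|_\infty+d)\le\zeta. \tag{10}$$

Thus $\hat x^i_{k|k}$ lies in the same ball, and the run is $\varepsilon$-close before time $k+1$.

The remainders satisfy $|\varphi^j_k|\le\omega(\zeta)|e^j_{k|k-1}|$ and $|\phi^{jo}_k|\le\omega(\zeta)|e^j_{k|k}|$. By (3a) and (10),

$$|r_k|_\infty\le2c_1\big(\omega(\zeta)|e_{k|k-1}|_\infty+d\big).$$

Proposition 1 and (H) now give $N_{k+1}(e_{k+1|k})\le\alpha N_k(e_{k|k-1})+2c_1bd$, which proves (9) at $k+1$. Finally, (10) yields (4) with $M=c_1(M_1+1)$. $\square$

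## Stability analysis

### Stability without a coupling condition

The first step is a maximum principle: in the linearized dynamics, mixing cannot increase the largest normalized error in the plant.

**Proposition 3.** Consider (6)–(7) for any catalogue and flowsheet, and put $N_k(e)=\max_i|e^i|_{P_{i,k|k-1}^{-1}}$. If $P_{i,k+1|k}\le\bar pI$ for all $i$, then

$$N_{k+1}(F_ke)\le\alpha_0N_k(e),\qquad \alpha_0=\eta\,(1-\underline q/\bar p)^{1/2}<\eta. \tag{11}$$

Consequently, every run whose prediction covariances stay below $\bar pI$ satisfies (4) under the conditions of Definition 1. The rate and constants depend only on the catalogue, the tuning and $\bar p$.

*Proof.* Let $t=N_k(e)^2$ and $z_{jo}=A_{jo,k}(I-L_{j,k}C_{j,k})e^j$. By (1) and (8), $z_{jo}z_{jo}^{\mathrm T}\le tS_{jo,k}$. Put $z=(F_ke)^i=\sum_{j,o}p_{ijo,k}z_{jo}$. For any $\ell\in\mathbb R^m$, the Cauchy–Schwarz inequality and (3a) give

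$$(\ell^{\mathrm T}z)^2\le\sum_{j,o}p_{ijo,k}(\ell^{\mathrm T}z_{jo})^2\le t\eta^2\,\ell^{\mathrm T}(P_{i,k+1|k}-Q_i)\ell\le t\alpha_0^2\,\ell^{\mathrm T}P_{i,k+1|k}\ell.$$

The last step uses $Q_i\ge(\underline q/\bar p)P_{i,k+1|k}$. By (1), this proves (11).

All prediction covariances are at least $\underline qI$. Hence the bound $\bar pI$ gives (H) with $a=\bar p^{-1/2}$, $b=\underline q^{-1/2}$ and $\bar l=(\bar p/\underline q)^{1/2}$, and Proposition 2 applies. $\square$

It remains to bound the covariances. We first extend (5) to all directions and to nearby points.

**Lemma 1.** Suppose $\|\cdot\|$ has a factor smaller than $\lambda$. There are $\gamma,\varepsilon>0$ such that

$$\sum_o s_{\theta o}\|Dg_{\theta o}(x')e\|\le\lambda\|e\|+\gamma|Dh_\theta(x'')e| \tag{12}$$

for all $\theta$, all $e$, and all $x',x''$ within $\varepsilon$ of a common point of $\mathcal X_\theta$.

*Proof.* Otherwise, for each integer $\nu\ge1$, (12) fails with $\gamma=\nu$ and $\varepsilon=1/\nu$ at some $\theta_\nu,x'_\nu,x''_\nu,e_\nu$ with $\|e_\nu\|=1$. Along a subsequence, the type is a fixed $\theta$, both points converge to some $x\in\mathcal X_\theta$, and $e_\nu\to e$. The left side of (12) stays bounded, so $Dh_\theta(x)e=0$. Its limit is at least $\lambda$, which contradicts (5). $\square$

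**Theorem 1.** Suppose all types are stirred and $\varrho<\eta\le1$. Then the filter (6)–(7) is stable on every flowsheet. Its rate $\alpha<\eta$ and its constants $M,\delta$ depend only on the catalogue and the tuning.

*Proof.* Fix $\lambda\in(\varrho,\eta)$ and a norm with a factor smaller than $\lambda$, scaled so that $\|e\|\ge|e|$. Take $\gamma$ and $\varepsilon$ from Lemma 1. For $P\ge0$, define

$$\beta(P)=\max\{\ell^{\mathrm T}P\ell:\ \|\ell\|_*\le1\}.$$

The function $\beta$ is monotone, subadditive and positively homogeneous, and $P\le\beta(P)I$. For $P>0$, the Cauchy–Schwarz inequality gives $\|e\|\le\beta(P)^{1/2}|e|_{P^{-1}}$.

Suppose the run is $\varepsilon$-close before time $k+1$. Fix a unit, write $P=P_{j,k|k-1}$ and $P_+=P_{j,k|k}$, and omit the other indices. For $\|\ell\|_*\le1$, put $e=P_+A^{\mathrm T}\ell$ and $t=\ell^{\mathrm T}S\ell$. By (7a) and (7b),

$$t=\ell^{\mathrm T}Ae=|e|^2_{P_+^{-1}}=|e|^2_{P^{-1}}+|Ce|^2_{R^{-1}}.$$

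Using (12) and then the Cauchy–Schwarz inequality,

$$t\le\|Ae\|\le\lambda\beta(P)^{1/2}|e|_{P^{-1}}+\gamma\bar q^{1/2}|Ce|_{R^{-1}}\le\big(\lambda^2\beta(P)+\gamma^2\bar q\big)^{1/2}t^{1/2}.$$

Therefore $\beta(S)\le\lambda^2\beta(P)+\gamma^2\bar q$.

Put $\beta_k=\max_i\beta(P_{i,k|k-1})$. From (7c) and (3a),

$$\beta_{k+1}\le\eta^{-2}(\lambda^2\beta_k+\gamma^2\bar q)+\bar q\beta(I),\qquad \beta_0\le\bar q\beta(I).$$

By induction, whenever the run is $\varepsilon$-close before time $k$,

$$P_{i,k|k-1}\le\bar pI,\qquad \bar p=\bar q\,\frac{\gamma^2+\eta^2\beta(I)}{\eta^2-\lambda^2}. \tag{13}$$

Inequalities (8), (11) and (13) establish (H), with the constants listed in the proof of Proposition 3. None of them involves the flowsheet. Apply Proposition 2 with any $\alpha\in(\alpha_0,\eta)$. $\square$

**Remark 1.** The norm appears only in the proof. If $\varrho<1$, the default $\eta=1$ works with any positive definite weights, and the user need not find the norm. Constraint (3b) was not used.

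### Necessity of the criterion

The following theorem also covers separators. It turns the absence of a good norm into a piping arrangement that hides a mode from every sensor.

**Theorem 2.** Let $0<\lambda<\varrho$. There is a flowsheet with constant flows and inputs, and a steady state $x^*$, at which the linearization of (2) has the unobservable eigenvalue $\lambda$. No estimator is stable at $x^*$ with a rate $\alpha<\lambda$.

*Proof.* Fix $\lambda<\lambda_2<\lambda_1<\varrho$. Let $\mathcal S$ be the compact set of triples $(\theta,x,e)$ with $x\in\mathcal X_\theta$, $|e|=1$ and $Dh_\theta(x)e=0$. It is nonempty because $\varrho>0$. On $\mathcal S$, write $K_o=s_{\theta o}Dg_{\theta o}(x)$.

*Step 1: one measure that defeats all norms.* As $N$ ranges over all norms, the functions $\sum_oN(K_oe)-\lambda_1N(e)$ form a convex cone of continuous functions on $\mathcal S$. None is negative everywhere, because $\lambda_1<\varrho$. Separate this cone from the open cone of negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\mu$ on $\mathcal S$ with

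$$J(N):=\int\sum_oN(K_oe)\,d\mu\ \ge\ \lambda_1\int N(e)\,d\mu \tag{14}$$

for all norms $N$. By taking limits, (14) holds for all seminorms.

*Step 2: reduction to finitely many units.* Let $Y$ be the span of all the vectors $e$ and $K_oe$ arising in the support of $\mu$. Consider the seminorms on $Y$ whose maximum on the Euclidean unit sphere is 1. They are 1-Lipschitz and form a compact set under uniform convergence on that sphere.

The continuous functional $J$ is positive on this set. Indeed, if $J(N)=0$, then (14) forces $N$ to vanish on all the vectors spanning $Y$. Hence $J\ge c>0$ on the set, and there

$$\int\Big(\sum_oN(K_oe)-\lambda_2N(e)\Big)d\mu\ge(1-\lambda_2/\lambda_1)c.$$

These integrands are equicontinuous on the support of $\mu$. Divide the support into finitely many sufficiently small cells, and move the mass of each cell to one of its points. All the integrals remain nonnegative.

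Absorbing the masses into the vectors, we obtain finitely many triples $(\theta_j,x_j,e_j)$ with $0\ne e_j\in\ker Dh_{\theta_j}(x_j)$ and

$$\sum_{j,o}N(K_{jo}e_j)\ge\lambda_2\sum_iN(e_i)\quad\text{for every seminorm }N. \tag{15}$$

*Step 3: construction of the piping.* We use the separation argument behind Blackwell's comparison theorem [14]. Consider the compact convex set of tuples

$$\Big(\sum_{j,o}\psi_{ijo}K_{jo}e_j\Big)_i,\qquad\text{where }\sum_i|\psi_{ijo}|\le1\text{ for all }j,o.$$

Its support function at $(\ell_i)_i$ equals $\sum_{j,o}N(K_{jo}e_j)$, where $N(z)=\max_i|\ell_i^{\mathrm T}z|$. By (15), this is at least $\lambda_2\sum_i\ell_i^{\mathrm T}e_i$. So $(\lambda_2e_i)_i$ belongs to the set. After multiplying the coefficients by $\lambda/\lambda_2$,

$$\lambda e_i=\sum_{j,o}\psi_{ijo}K_{jo}e_j,\qquad \sum_i|\psi_{ijo}|<1. \tag{16}$$

To remove negative coefficients, replace each index $i$ by two copies $(i,\sigma)$, $\sigma=\pm1$, carrying the vectors $\sigma e_i$. Give outlet $o$ of $(j,\sigma')$ the coefficient $\max\{\sigma\sigma'\psi_{ijo},0\}$ toward $(i,\sigma)$. Both relations in (16) are preserved, so we may assume $\psi_{ijo}\ge0$.

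*Step 4: volumes and inputs.* The nonnegative matrix $T_{ij}=\sum_o\psi_{ijo}s_{jo}$ has column sums below 1. Thus $V=(I-T)^{-1}\mathbf 1$ is positive and satisfies $TV<V$ entrywise. Define

$$p_{ijo}=\psi_{ijo}s_{jo}V_j/V_i,\qquad u^i=x_i-\sum_{j,o}p_{ijo}g_{jo}(x_j).$$

Then (3a) and (3b) hold, and $x^*=\mathrm{col}\{x_i\}$ is a steady state. Put $\xi^i=e_i/V_i$. By (16),

$$\sum_{j,o}p_{ijo}Dg_{jo}(x_j)\xi^j=\lambda\xi^i,\qquad Dh_i(x_i)\xi^i=0.$$

Hence $\lambda$ is an unobservable eigenvalue.

*Step 5: consequence for estimators.* Suppose an estimator is stable at $x^*$ with rate $\alpha$. Give it the initial guess $x^*$ and the constant measurements $h_i(x_i)$. These data are generated by the noise-free steady state, so (4) forces $\hat x_{k|k}=x^*$.

Fix $k$ and let $\epsilon\downarrow0$. The same data are generated by $x_t=x^*+\epsilon\lambda^t\xi$, with disturbances and noise satisfying $d_k=o(\epsilon)$. Apply (4), divide by $\epsilon|\xi|_\infty$, and pass to the limit. This gives $\lambda^k\le M\alpha^k$. Since $k$ is arbitrary, $\lambda\le\alpha$. $\square$

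**Corollary 1.** For a catalogue of stirred types, the following are equivalent.

- (a) Some norm has a factor smaller than 1.
- (b) For every tuning with $\eta=1$, the filter (6)–(7) is stable on all flowsheets, with a common rate and common constants.
- (c) There is $\alpha<1$ such that, at every steady state of every flowsheet, some estimator is stable with rate $\alpha$.

When these hold, the infimum of the rates possible in (c) is $\varrho$, and the proposed filter approaches it as $\eta\downarrow\varrho$.

*Proof.* Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). By Theorem 2, every rate in (c) satisfies $\alpha\ge\varrho$, which gives (a). For each $\eta\in(\varrho,1]$, Theorem 1 gives a rate below $\eta$. $\square$

In (c), the estimator may be centralized, and its constants $M,\delta$ may deteriorate arbitrarily with the flowsheet. This weak property already forces the uniform property (b).

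### Extension to units with separators

Proposition 3 allows separators, but (7b) can be too conservative for them. Suppose two species are separated perfectly into two outlets of share $1/2$ and are then mixed again. The state is unchanged, yet (7b) and (7c) at least double both variances.

We therefore let the unit choose how to divide its covariance. Put $K_{j,k}=\mathrm{col}_o\{s_{jo}A_{jo,k}\}$. In place of (7b), unit $j$ solves the local semidefinite program

$$\Delta_{j,k}\in\arg\min\big\{\operatorname{tr}\Delta:\ \Delta\text{ diagonal},\ \Delta\ge K_{j,k}P_{j,k|k}K_{j,k}^{\mathrm T}\big\} \tag{17}$$

and sends $S_{jo,k}=\Delta_{jo,k}/s_{jo}$, where $\Delta_{jo,k}$ is the block belonging to outlet $o$.

**Theorem 3.** Consider any catalogue.

- (a) Let $\varrho<\alpha<1$. At every steady state of every flowsheet, there are constant gains $L_i$ for which (6) is stable with rate $\alpha$. The gains and the constants $M,\delta$ may depend on the whole flowsheet and on the steady state.
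- (b) Suppose $\|\cdot\|_1$ has a factor smaller than $\eta$, and all $Q_i$ and $P_{i,0|-1}$ are diagonal. Then the filter with (17) is stable on every flowsheet, with a rate $\alpha<\eta$. Its rate and constants depend on the flowsheet only through $\sum_iV_i/\min_iV_i$, and not on the flows.

By Theorem 2, the threshold in (a) is exact. Both parts use averaging over Gaussian vectors, a device that goes back to Marcinkiewicz and Zygmund [15].

*Proof of (a).* Let $A$ and $C=\mathrm{diag}\{C_i\}$ be the Jacobians of (2) at the steady state. Choose $\varrho<\lambda<\alpha_1<\alpha_0<\alpha$ and a norm with factor $\lambda$. By (3b) and (5),

$$\sum_iV_i\|(Ae)^i\|\le\lambda\sum_jV_j\|e^j\|\quad\text{for }e\in\ker C. \tag{18}$$

We claim that some block-diagonal $\Omega>0$ satisfies $|Ae|_\Omega\le\alpha_1|e|_\Omega$ on $\ker C$. We may assume $\ker C\ne\{0\}$. Let $\mathcal Z$ be the compact convex set of matrices $Z\ge0$ with trace 1 and range in $\ker C$. Let $G(Z)$ be the tuple of diagonal blocks of $AZA^{\mathrm T}-\alpha_1^2Z$.

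Suppose all blocks of some $G(Z)$ were positive semidefinite. Let $e$ be a centered Gaussian vector with covariance $Z$. Then $(Ae)^i$ has the law of $\alpha_1e^i$ plus an independent centered Gaussian vector. Jensen's inequality gives $\mathbb E\|(Ae)^i\|\ge\alpha_1\mathbb E\|e^i\|$ for every $i$. This contradicts the expectation of (18).

Hence $G(\mathcal Z)$ is strictly separated from the closed cone of positive semidefinite tuples. That is, there are $\Omega_i\ge0$ with $\sum_i\operatorname{tr}(\Omega_iG_i(Z))<0$ on $\mathcal Z$. By compactness, we may take $\Omega_i>0$. Choosing $Z$ of rank one proves the claim.

Put $P_i=\Omega_i^{-1}$ and $L_i=P_iC_i^{\mathrm T}(C_iP_iC_i^{\mathrm T})^\dagger$, where $\dagger$ denotes the pseudoinverse. Then $I-L_iC_i$ is the $\Omega_i$-orthogonal projection onto $\ker C_i$. With $L=\mathrm{diag}\{L_i\}$, it follows that $|A(I-LC)e|_\Omega\le\alpha_1|e|_\Omega$ for all $e$. By continuity, $|F_ke|_\Omega\le\alpha_0|e|_\Omega$ when the estimates are near the steady state. Apply Proposition 2 with $N_k=|\cdot|_\Omega$ and the regions $\{x^{*i}\}$.

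*Proof of (b).* Apply Lemma 1 to $\|\cdot\|_1$ with some $\lambda<\eta$, and normalize $\sum_iV_i=1$. All prediction covariances are diagonal. Suppose the run is $\varepsilon$-close before time $k+1$. Fix a unit and use the abbreviations from the proof of Theorem 1.

By semidefinite duality [16], the minimum $t$ in (17) equals the maximum of $\operatorname{tr}(YKP_+K^{\mathrm T})$ over $Y\ge0$ with unit diagonal. Both problems are strictly feasible, so both optima are attained. Write an optimal $Y$ as $UU^{\mathrm T}$, where $U$ has rows of length 1, and put $E=P_+K^{\mathrm T}U$. Then

$$t=\operatorname{tr}(U^{\mathrm T}KE)=t_1+t_2,\qquad t_1=\operatorname{tr}(E^{\mathrm T}P^{-1}E),\quad t_2=\operatorname{tr}(E^{\mathrm T}C^{\mathrm T}R^{-1}CE).$$

Let $\nu(E)$ be the sum of the Euclidean lengths of the rows of $E$. For a standard Gaussian vector $z$, we have $\mathbb E\|Ez\|_1=\sqrt{2/\pi}\,\nu(E)$ and $\mathbb E|CEz|\le(\bar qt_2)^{1/2}$. Since $P$ is diagonal, $\nu(E)\le(t_1\operatorname{tr}P)^{1/2}$. Taking the expectation of (12) at $e=Ez$ gives

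$$t\le\nu(KE)\le\lambda(t_1\operatorname{tr}P)^{1/2}+\gamma(\pi\bar qt_2/2)^{1/2}.$$

By the Cauchy–Schwarz inequality, $t\le\lambda^2\operatorname{tr}P+2\gamma^2\bar q$. By (7c) and (3b), the quantity $B_k=\sum_iV_i\operatorname{tr}P_{i,k|k-1}$ therefore satisfies

$$B_{k+1}\le\eta^{-2}(\lambda^2B_k+2\gamma^2\bar q)+m\bar q,\qquad B_0\le m\bar q.$$

So, while the run is $\varepsilon$-close, $B_k$ stays below a bound $\bar B$ independent of the flowsheet. The prediction covariances then stay below $\bar pI$, where $\bar p=\bar B/\min_iV_i$.

Next put $N_k(e)^2=\sum_iV_i|e^i|^2_{P_{i,k|k-1}^{-1}}$. Given $e$, define

$$\ell_i=P_{i,k+1|k}^{-1}(F_ke)^i,\qquad \chi_{jo}=\sum_i\frac{V_ip_{ijo,k}}{s_{jo}V_j}\ell_i,\qquad \chi_j=\mathrm{col}_o\{\chi_{jo}\}.$$

By (1), (8), (17) and the Cauchy–Schwarz inequality,

$$N_{k+1}(F_ke)^2=\sum_jV_j\,\chi_j^{\mathrm T}K_{j,k}(I-L_{j,k}C_{j,k})e^j\le N_k(e)\Big(\sum_{j,o}V_j|\chi_{jo}|^2_{\Delta_{jo,k}}\Big)^{1/2}.$$

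The weights defining $\chi_{jo}$ sum to at most 1, by (3b). With $\alpha_0$ as in (11), convexity and (7c) give

$$\sum_{j,o}V_j|\chi_{jo}|^2_{\Delta_{jo,k}}\le\sum_iV_i\sum_{j,o}p_{ijo,k}|\ell_i|^2_{S_{jo,k}}\le\alpha_0^2\sum_iV_i|\ell_i|^2_{P_{i,k+1|k}}=\alpha_0^2N_{k+1}(F_ke)^2.$$

Thus $N_{k+1}(F_ke)\le\alpha_0N_k(e)$. Property (H) holds with $a=(\min_iV_i/\bar p)^{1/2}$, $b=\underline q^{-1/2}$ and $\bar l=(\bar p/\underline q)^{1/2}$. Proposition 2 completes the proof. $\square$

## Applications

The following cases are treated analytically. Units are stirred unless stated otherwise.

### Case study I: three small examples

*Strong coupling.* Two identical units exchange their entire contents at every step, with

$$g(x)=\begin{bmatrix}1&1\\0&2\end{bmatrix}x,\qquad h(x)=x_1.$$

The diagonal blocks of the plant matrix vanish. For diagonal $Q_i$, the gain formula of [1] therefore has a zero second row, and the error in the second coordinate doubles at every step. That filter diverges, although its covariances are bounded. On the other hand, the norm $|e_2-2e_1|+\epsilon|e_1|$ has factor $\epsilon$. Hence $\varrho=0$, and Theorem 1 covers every flowsheet of these units.

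*Mixing can destroy detectability.* Let $g(x)=(f(x_2),\kappa x_2)$ and $h(x)=x_1$, where $\kappa>0$ and $f'$ has range $[1,2]$, all of which is attained on the operating region. An isolated unit is observable from two samples. The norm $|e_2-\tfrac{2\kappa}{3}e_1|+\epsilon|e_1|$ has factor $\kappa/3+2\epsilon$. The identity

$$\tfrac23(1,\kappa)-\tfrac13(2,\kappa)=\tfrac\kappa3(0,1)$$

shows that no norm has a factor below $\kappa/3$. So $\varrho=\kappa/3$. For $\kappa<3$, the proposed filter with $\eta=1$ is stable on all flowsheets. For $\kappa>3$, some flowsheet admits no stable estimator.

*Quadratic norms and fixed unit gains do not suffice.* Let

$$H=\begin{bmatrix}1&1&1&1\\1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix},\qquad C=\begin{bmatrix}1&1&1&1\end{bmatrix}.$$

One type has $g(x)=0.4Hx$ and $h(x)=Cx$. The others have no sensor and $g(x)=0.9\,\mathbf e_a\ell^{\mathrm T}x$, where $1\le a\le4$ and $\ell\in\{\pm1\}^4$.

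The extreme points of the $\ell^1$ unit ball within $\ker C$ are $(\mathbf e_a-\mathbf e_b)/2$, $a\ne b$. The matrix $H$ maps them to vectors of $\ell^1$ norm 2. Hence $\varrho\le0.9$, and Theorem 1 applies.

Now fix any constant gain $L$ for the measured type. Each of the last three rows of $H-HLC$ has absolute sum at least 4. Some column $a$ therefore has $\ell^1$ norm at least 3. Let $\ell$ be its sign vector, and let the measured unit exchange contents with the unit of type $(a,\ell)$. The two-step error map has an eigenvalue of at least $0.9\cdot0.4\cdot3=1.08$.

Thus no single gain for this type works with all partners. It also follows that no quadratic norm has a factor below 1, since orthogonal projection onto $\ker C$ would then supply such a gain.

### Case study II: networks of exothermic reactors

Consider a reactor with measured temperature $T$ and unmeasured mass concentrations $c_a$. Each reaction converts one species into another tracked species or into an untracked product. Its rate depends on $T$ and is nondecreasing in the concentration of its reactant. It contributes at most $\bar h$ times its rate, in absolute value, to $\dot T$. Let $g$ be an Euler step of length $\tau$.

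Let $\kappa_a$ be the derivative, with respect to $c_a$, of the total consumption rate of species $a$. Let $\kappa_a^0$ be the part due to reactions with untracked products. Assume that $\tau\kappa_a\le1$ and $\kappa_a^0>0$ on the operating region. For $\|e\|=\sum_a|e_a|+\epsilon|e_T|$,

$$\|Dg(x)\mathbf e_a\|\le(1-\tau\kappa_a)+\tau(\kappa_a-\kappa_a^0)+\epsilon\tau\bar h\kappa_a=1-\tau(\kappa_a^0-\epsilon\bar h\kappa_a).$$

For small $\epsilon$, this is uniformly below 1, so $\varrho<1$. The temperature sensitivity of the rates plays no role, and thermally unstable operation is allowed. With temperature sensors and this discretization, Theorem 1 covers reactors with the kinetics of the four-reactor example in [1], in any number and with any recycles.

Suppose the reactor is followed by a separator with nonnegative diagonal split matrices $\Sigma_o$, where $\sum_o\Sigma_o\le I$. Then $g_o=\Sigma_og/s_o$, and $\sum_os_o\|Dg_o\,e\|\le\|Dg\,e\|$. After rescaling temperature, the norm is $\|\cdot\|_1$, so Theorem 3(b) applies.

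### Case study III: biological treatment tanks

Let the substrate concentration $S$ be measured and the biomass concentration $X$ be unmeasured, with

$$g(S,X)=\big(S-\tau\mu(S)X/Y,\ \ X+\tau(\mu(S)-b)X\big).$$

Here $Y>0$ is the yield, $\mu\ge0$ is the growth rate and $b\ge0$ is the decay rate. Assume $0<\tau(\mu+b)\le1$ on the operating region. For the norm $|e_X+2Ye_S|+\tfrac Y2|e_S|$, the unmeasured direction $(0,1)$ has norm 1, and its image has norm

$$1-\tau(\mu+b)+\tau\mu/2=1-\tau(\mu/2+b)<1.$$

By compactness, $\varrho<1$. Theorem 1 thus covers every network of such tanks, including operation in which the unmeasured biomass grows. We have not verified the criterion for the full 145-state benchmark used in [1].

## Conclusions

For networks of stirred units, transporting the local covariances with the material removes the need for weak coupling. A norm condition on single units gives bounded covariances and local input-to-state stability, uniformly in the size of the plant and in its flows. The same condition is necessary for centralized estimators to achieve a common rate on all flowsheets, and the optimal worst-case rates coincide.

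With separators, the threshold remains exact at steady states, and a recursive filter is available under an $\ell^1$ condition. The results assume known flows and sufficiently small initial errors and noise. We do not know whether a recursive local filter attains the threshold for separators with arbitrary norms.

## Literature Cited

1. Li X, Law AWK, Yin X. Partition-based distributed extended Kalman filter for large-scale nonlinear processes with application to chemical and wastewater treatment processes. arXiv:2404.06738, 2024.
2. Farina M, Carli R. Partition-based distributed Kalman filter with plug and play features. *IEEE Trans Control Netw Syst.* 2018;5:560–570.
3. Gatke C, Schiller JD, Müller MA. Small-gain analysis of exponential incremental input/output-to-state stability for large-scale distributed systems. arXiv:2604.07081, 2026.
4. Cheng X, Sanz-Alonso D, Waniorek N. Time-uniform accuracy of ensemble Kalman filters with localization. arXiv:2609.23927, 2026.
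5. Shin S, Lin Y, Qu G, Wierman A, Anitescu M. Near-optimal distributed linear-quadratic regulator for networked systems. arXiv:2204.05551, 2022.
6. Schweppe FC. Recursive state estimation: unknown but bounded errors and system inputs. *IEEE Trans Autom Control.* 1968;13:22–28.
7. Costa OLV, Fragoso MD, Marques RP. *Discrete-Time Markov Jump Linear Systems.* Springer; 2005.
8. Cohn SE. Dynamics of short-term univariate forecast error covariances. *Mon Weather Rev.* 1993;121:3123–3149.
9. Sanfelice RG, Praly L. Convergence of nonlinear observers on $\mathbb R^n$ with a Riemannian metric (Part I). *IEEE Trans Autom Control.* 2012;57:1709–1722.
10. Aminzare Z, Sontag ED. Logarithmic Lipschitz norms and diffusion-induced instability. *Nonlinear Anal.* 2013;83:31–49.
11. Rota GC, Strang G. A note on the joint spectral radius. *Indag Math.* 1960;22:379–381.
12. Berger MA, Wang Y. Bounded semigroups of matrices. *Linear Algebra Appl.* 1992;166:21–27.
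13. Reif K, Günther S, Yaz E, Unbehauen R. Stochastic stability of the discrete-time extended Kalman filter. *IEEE Trans Autom Control.* 1999;44:714–728.
14. Blackwell D. Equivalent comparisons of experiments. *Ann Math Stat.* 1953;24:265–272.
15. Marcinkiewicz J, Zygmund A. Quelques inégalités pour les opérations linéaires. *Fund Math.* 1939;32:115–121.
16. Vandenberghe L, Boyd S. Semidefinite programming. *SIAM Rev.* 1996;38:49–95.
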